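\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Reading the regime off the price:\\ A deterministic delay in the Markov switching COGARCH model}
\author{Claude}
\date{Autonomous unpublished manuscript}
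\maketitle

\begin{abstract}
We ask whether the continuously observed price in the Markov switching COGARCH model determines the current regime. We answer this for known, non-degenerate regime parameters and all symmetric pure-jump noises whose Lévy density is positive and comparable to $1/|x|$ near zero. If the initial volatility and the volatility after each regime switch have densities, there is a deterministic delay $\tau\in[0,\infty]$. The price determines regime and volatility when the current regime is older than $\tau$, while every regime has positive conditional probability when it is younger than $\tau$. The delay is given by an entropy formula, depends on the noise only, and can take every value. If instead the initial volatility and the shocks at regime switches are discrete, the regime is revealed either at once or never, and we characterize both cases.
\end{abstract}

\section{Introduction}

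In a regime switching model the regime is meant to be hidden, and it is the price that one observes. In continuous time this need not be so. If a Brownian motion is scaled by a Markov chain, the quadratic variation displays the chain and there is nothing left to filter, see Krishnamurthy, Leoff and Sass \cite[Prop.~2.1]{KLS}.

The situation is less clear for the COGARCH model of Klüppelberg, Lindner and Maller \cite{KLM}, whose noise $L$ may be a pure-jump Lévy process. In its Markov switching version (MSCOGARCH), as defined by Behme \cite{Behme}, the squared volatility $V$ and the log price $G$ follow
\begin{equation}\label{eq-model}
\begin{aligned}
\dd V_t&=\big(\beta(J_t)+V_t\log\delta(J_t)\big)\dd t+\frac{\lambda(J_t)}{\delta(J_t)}V_{t-}\dd[L,L]^d_t,\\
\dd G_t&=\sqrt{V_{t-}}\dd L_t,
\end{aligned}
\end{equation}
between the jumps of a Markov chain $J$. At each jump of $J$ the volatility receives an exogenous shock, which is not accompanied by a jump of the price. These shocks distinguish the model from earlier concatenations of COGARCH processes, for which Li and Liu \cite{LiLiu} estimate the regime path from discrete data. Stationarity and moments are studied in \cite{Behme}, and tails of the underlying class of processes in \cite{AB}. Whether $J$ is hidden at all does not seem to have been asked.

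Known results on recovering a scale from jumps describe two extremes. Bertoin and Yor \cite{BY} show that a stable subordinator discloses an unknown scale instantly and that a gamma subordinator does not. The latter fact rests on the quasi-invariance of the gamma process, cf.\ \cite{TVY}. Von Renesse, Yor and Zambotti \cite{RYZ} extended this quasi-invariance to Lévy densities that differ from $c/x$ by an integrable function near zero.

We show that a continuum of cases lies between these extremes. We treat every symmetric pure-jump noise whose Lévy density is positive and comparable to $1/|x|$ near zero, under a non-degeneracy condition on the regime parameters. For an initial volatility and shocks with densities, Theorem~\ref{thm-main} provides an explicit $\tau\in[0,\infty]$ such that the price reveals the regime if the regime is older than $\tau$, and excludes no regime if it is younger. For instance, the Lévy measure
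\begin{equation}\label{eq-example}
\nu_L(\mathrm{d}x)=\alpha\Big(1+c\sin\frac1{|x|}\Big)\frac{e^{-|x|}}{|x|}\dd x,\qquad \alpha>0,\ 0<c<1,
\end{equation}
which would be of variance gamma type for $c=0$, has
\begin{equation}\label{eq-exampletau}
\frac1\tau=\frac\alpha\pi\int_0^{2\pi}(1+c\sin s)\log(1+c\sin s)\dd s .
\end{equation}
Heuristically, the price jumps of size about $2^{-m}$ test the $m$-th binary digit of the volatility, and $\tau$ is the time they need to carry one bit. The delay is caused by the shocks: without them, and with known $V_0$, the same noise reveals every switch at once (Theorem~\ref{thm-discrete}).

Two ideas in the proofs are borrowed. Above $\tau$ we use a threshold test and a union bound, as in Shannon's coding theorem \cite{Shannon}. Below $\tau$ the averaged likelihood behaves like a subcritical multiplicative chaos \cite{Kahane,BM}. The link between chaos and absolute continuity of mixtures is developed by Shamov \cite{Shamov}, see also \cite[Section~4]{QRV}, and our truncated second moment is modeled on Berestycki's argument \cite{Ber}. These results do not apply directly, because $V$ is driven by the very jumps that are observed, so that jumps of different sizes are dependent. Moreover, we assume no smoothness of the Lévy density. We obtain the necessary decorrelation from the drift in \eqref{eq-model}.

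Section~\ref{S-prelim} contains the setting and the definition of $\tau$. A single regime is treated in Section~\ref{S-single} and the switching model in Section~\ref{S-switch}. Section~\ref{S-end} discusses what remains open.

\section{Preliminaries}\label{S-prelim}

\subsection{The MSCOGARCH model}

Let $J$ be an irreducible Markov chain on $S=\{1,\dots,N\}$, $N\ge2$, with intensities $q_{jj'}$, stationary law $(\pi_j)$ and jump times $T_1<T_2<\dots$, and set $T_0=0$. Fix $\beta(j)>0$, $\lambda(j)\geq0$ and $0<\delta(j)<1$. Between the $T_i$ the pair $(V,G)$ solves \eqref{eq-model}, with $G_0=0$ and $V_0>0$. At a switch from $j$ to $j'$,
\[
V_{T_i}=e^{-\Delta\xi_{T_i}}\big(V_{T_i-}+\Delta\eta_{T_i}\big),
\]
where the shock $(\Delta\xi_{T_i},\Delta\eta_{T_i})$ is drawn independently from a law $F^{jj'}$ on $\RR\times\RR_+$. The noise $L$ is independent of $V_0$, $J$ and the shocks, and given $J_0$ the variable $V_0$ is independent of $J$ and the shocks. This is \cite[Def.~3.2]{Behme}. All parameters are regarded as known. Throughout we assume:
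\begin{enumerate}
\item[(A1)] $L$ is the sum of its jumps and $\nu_L(\mathrm{d}x)=k(|x|)|x|^{-1}\dd x$, where $k>0$ and both $k$ and $1/k$ are bounded on $(0,1]$.
\item[(A2)] All $\lambda(j)$ are positive, and the pairs $(\delta(j),\lambda(j)/\beta(j))$, $j\in S$, are distinct.
\end{enumerate}

\subsection{The delay of a noise}

In the variable $u=-\log|x|$ the jumps of $L$ have intensity $n(u):=2k(e^{-u})$. This function is integrable on $(-\infty,0)$ and bounded away from $0$ and $\infty$ on $\RR_+$. The intervals $[i2^{-m},(i+1)2^{-m})$, $i\in\ZZ$, are the \emph{cells of level $m$}. Let $n_m$ be the function on $\RR_+$ obtained by averaging $n$ over these cells. A \emph{block} is an interval $B=[p,q)$ with $p\in\NN_0$ and $q\in\NN\cup\{\infty\}$. Set
\begin{align*}
E_m(B)&:=\int_B\Big(n_m\log\frac{n_m}{n_0}-n_m+n_0\Big)\dd u,\\
I_m(B)&:=E_m(B)+\int_B\big(n_0(u+1)-n_0(u)\big)^2\dd u .
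\end{align*}
Both quantities are non-negative, additive in $B$, and non-decreasing in $m$. On blocks of length one they are uniformly bounded.

\begin{definition}
Let $I_m:=I_m(\RR_+)$ and $I_\infty:=\sup_m I_m$. The \emph{delay} of $L$ is
\[
\tau:=\liminf_{m\to\infty}\frac{m\log2}{I_m}\in[0,\infty],
\]
with the conventions $1/0=\infty$ and $1/\infty=0$.
\end{definition}

If $\tau>0$, then $I_m=O(m+1)$, and in particular $I_0<\infty$. In this case let $\rho$ interpolate the points $(i,n_0(i))$, $i\in\NN_0$, linearly, and put $\rho(u)=\rho(0)e^u$ for $u<0$. Then $\rho$ is bounded and Lipschitz with $\rho'\in L^2$. Moreover, locally uniformly in $h$,
\begin{equation}\label{eq-rho}
\rho(\cdot-h)\asymp\rho\qquad\text{and}\qquad\int_0^\infty\big(\rho(u-h)-n_0(u)\big)^2\dd u=O(1).
\end{equation}

\subsection{Intensities and changes of measure}

We view price paths on $[0,T]$ as elements of the Skorokhod space. All our laws are carried by the Borel set of paths that are the absolutely convergent sum of their jumps and have dense jump times. At a jump time we write $y_t=-\log|\Delta G_t|$. We say that $G$ has \emph{intensity} $\Lambda_t(y)$ if the points $(t,y_t)$ belonging to jumps of either sign have compensator $\frac12\Lambda_t(y)\dd y\dd t$.

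With $b(j)=-\log\delta(j)$ and $\varphi(j)=\lambda(j)/\delta(j)$, every $(j,v)\in S\times(0,\infty)$ yields a \emph{candidate volatility}
\begin{equation}\label{eq-candidate}
V^{j,v}_t:=e^{-b(j)t}\Big(v+\int_{(0,t]}e^{b(j)s}\big(\beta(j)\dd s+\varphi(j)\dd[G,G]_s\big)\Big),
\qquad\theta^{j,v}_t:=\tfrac12\log V_t^{j,v},
\end{equation}
which is a function of the price path. Let $P^T_{j,v}$ be the law of the price on $[0,T]$ if the regime is frozen at $j$ and $V_0=v$. Under this law $V=V^{j,v}$, and $G$ has intensity $n(y+\theta^{j,v}_{t-})$. For $\tau>0$, let $R^T$ be the law of the symmetric Lévy process with intensity $\rho(y)$.

We use Girsanov's theorem in the following form, see \cite{LM} and \cite[Thm.~III.3.17]{JS}.
\begin{enumerate}
\item[(G)] Let $G$ have intensity $\Lambda>0$, let $\Lambda'>0$ be predictable, and let $\sigma\le T$ be a stopping time such that $\int_0^\sigma\!\int(\sqrt\Lambda-\sqrt{\Lambda'})^2\dd y\dd t$ is bounded. Then the stochastic exponential of the compensated integral of $\Lambda'/\Lambda-1$, stopped at $\sigma$, is a positive martingale. Under the law it defines, $G$ has intensity $\Lambda'$ up to $\sigma$.
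\end{enumerate}
We apply this with
\begin{equation}\label{eq-sigma}
\sigma=T\wedge\inf\Big\{t:\sum_{s\le t}|\Delta G_s|\ge K\Big\},\qquad K>0,
\end{equation}
and write $\cF_\sigma$ for the $\sigma$-field of the stopped path. Each of the intensities $\rho(y)$ and $n(y+\theta^{j,v}_{t-})$ determines the law on $\cF_\sigma$. Indeed $G$, respectively $\int(V^{j,v}_-)^{-1/2}\dd G$, is then a stopped Lévy process, and \eqref{eq-model} has a pathwise unique solution.

\subsection{Notations and elementary estimates}

The letter $C$ denotes constants that may change from line to line. We write $\|\cdot\|$ for the norm of $L^2(\RR)$ and
\[
\ip fg_h:=\int f(u+h)g(u)\dd u .
\]
A bounded function $g$ of compact support is \emph{$l$-balanced} if it has integral zero over each cell of level $l$. The square of its primitive $\Pi(u)=\int_{-\infty}^ug$ is then at most $2^{-l}$ times the integral of $g^2$ over the cell of $u$. Hence
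\begin{equation}\label{eq-primitive}
\|\Pi\|\le2^{-l}\|g\|\qquad\text{and}\qquad|\ip g\rho_h|\le2^{-l}\|g\|\,\|\rho'\|.
\end{equation}
Let $f$ be constant on the cells of level $m$, and let $[f]^2$ be the sum of its squared jumps. Then $[f]\le2^{1+m/2}\|f\|$ and
\begin{equation}\label{eq-step}
\begin{aligned}
\|f(\cdot+h)-f\|&=|h|^{1/2}[f]&&\text{for }|h|\le2^{-m},\\
|\ip fg_h|&\le2^{-l/2}[f]\,\|g\|&&\text{for }h\in\RR\text{ and $l$-balanced $g$, }l\ge m.
\end{aligned}
\end{equation}
The second line follows by partial integration and the Cauchy--Schwarz inequality, as the jumps of $f(\cdot+h)$ lie in distinct cells of level $l$.

Put $d_l:=n_{l+1}-n_l$. For a finite block $B$ the function $\one_Bd_l$ is $l$-balanced, and
\begin{equation}\label{eq-entropyL2}
E_m(B)\asymp\|\one_B(n_m-n_0)\|^2=\sum_{l<m}\|\one_Bd_l\|^2,\qquad[\one_Bn_0]^2\le I_0(B)+C .
\end{equation}
If $f$ is bounded and vanishes outside $B$, then $\ip{f^2}n_h\le C(\|f\|^2+\|f\|_\infty^2)$ for all $h$, and
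\begin{equation}\label{eq-split}
\ip fn_h=\ip f{\one_Bn_0}_h+\sum_{l\ge0}\ip f{\one_Bd_l}_h+O\big((1+|h|)\|f\|_\infty\big).
\end{equation}

\section{Observing a single regime}\label{S-single}

\subsection*{Comparison of two candidate volatilities}

The basic observation is that the ratio of two different candidates is almost always in motion. This averages out the oscillations of $n$.

\begin{lemma}\label{lem-motion}
For two pairs $(j,v)$ and $(j',v')$ let $D=\theta^{j,v}-\theta^{j',v'}$. Then
\begin{equation}\label{eq-D}
D_t=D_0+\int_0^tW_s\dd s+\sum_{s\le t}\Delta D_s,
\end{equation}
where $W$ is càdlàg and depends continuously on $(v,v')$ in the supremum norm. If $(j,v)\ne(j',v')$, then $W_t\ne0$ for almost all $t$.

If $v,v'$ range over a compact subset of $(0,\infty)$ and $\sum_{t\le T}|\Delta G_t|\le K$, then $|D|$, $|W|$, the total variation of $W$ and $\sum_{t\le T}|\Delta D_t|^{1/2}$ are uniformly bounded. If moreover $j=j'$ and $r=|v-v'|$, then $|W|\ge r/C$, the total variation of $W$ is at most $Cr$, and $\sum_{t\le T}|\Delta D_t|^{1/2}\le C\sqrt r$.
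\end{lemma}

\begin{proof}
We mark all quantities belonging to $(j',v')$ by a prime. With $Y=\beta/V^{j,v}$, formula \eqref{eq-D} holds with $2W=(Y-b)-(Y'-b')$. The continuity and the uniform bounds follow from \eqref{eq-candidate}. For $j=j'$ we have
\[
2W_t=\beta\,\frac{(v'-v)e^{-bt}}{V_tV_t'}\qquad\text{and}\qquad|\Delta D_t|\le Cr(\Delta G_t)^2,
\]
which gives the last assertions.

It remains to consider the zeros of $W$. Let first $b\ne b'$. A function of finite variation has derivative zero at almost every point of a level set, and $\dot Y=-Y(Y-b)$ almost everywhere. Thus $(Y-b)(b-b')=0$ at almost every zero of $W$. But $Y_t=b$ for at most one $t$, because $e^{bt}(V_t-\beta/b)$ is strictly increasing. Now let $b=b'$. Then the zeros of $W$ are those of
\[
e^{bt}\Big(\frac{V_t}\beta-\frac{V'_t}{\beta'}\Big)=\frac v\beta-\frac{v'}{\beta'}+\Big(\frac\varphi\beta-\frac{\varphi'}{\beta'}\Big)\int_{(0,t]}e^{bs}\dd[G,G]_s .
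\]
By (A2) this function is strictly monotone if $j\ne j'$. If $j=j'$ and $v\neq v'$, it is a non-zero constant.
\end{proof}

\begin{lemma}\label{lem-average}
Let $D$ be as in \eqref{eq-D} and let $g$ be $l$-balanced. Let $w_t(u)$ be measurable with $|w|\le M$ and $|w_t(u)-w_s(u)|\le U_t-U_s$ for $s\le t$, where $U$ is non-decreasing and càdlàg with $U_T-U_0\le M$. Then
\[
\Big\|\int_0^Tw_t(\cdot)\,W_t\,g(\cdot+D_t)\dd t\Big\|\le3M\|g\|\Big(2^{-l}+2^{-l/2}\sum_{t\le T}|\Delta D_t|^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
We only use the bounds $\|\Pi\|\le2^{-l}\|g\|$ and $\|\Pi'\|\le\|g\|$ for the primitive $\Pi$. They survive mollification, so we may take $\Pi$ smooth. With $\Pi_t=\Pi(\cdot+D_t)$, partial integration shows that the integral equals
\[
w_T\Pi_T-w_0\Pi_0-\int_{(0,T]}\Pi_t\dd w_t-\sum_{t\le T}w_{t-}(\Pi_t-\Pi_{t-}).
\]
Each of the first three terms has norm at most $M\|\Pi\|$. Finally,
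\[
\|\Pi_t-\Pi_{t-}\|\le\min\big(2^{1-l},|\Delta D_t|\big)\|g\|\le\big(2^{1-l}|\Delta D_t|\big)^{1/2}\|g\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-cross}
Let $B$ be a finite block with $I_l(B)\le C_0(l+1)$ for all $l$. For $m\ge1$ set $H=\one_B\log(n_m/n_0)$ and $g=e^H-1$.
\begin{enumerate}
\item[(a)] For $|h|\le2^{-m}/m$ we have $\ip Hn_h=E_m(B)+O(\sqrt m)$.
\item[(b)] For $D$ as in Lemma~\ref{lem-motion} and $a>0$,
\[
\Big|\int_0^T\ip gn_{D_t}\dd t\Big|\le C_a+Cm\Leb\{t\le T:|W_t|<a\}.
\]
\end{enumerate}
The constants may depend on $C_0$ and, in (b), on the uniform bounds of Lemma~\ref{lem-motion}. They do not depend on $B$ or $m$, and only $C_a$ depends on $a$.
\end{lemma}

\begin{proof}
The functions $H$ and $g$ are uniformly bounded and constant on the cells of level $m$. By \eqref{eq-entropyL2}, $\|H\|^2+\|g\|^2\le Cm$, $\|\one_Bd_l\|^2\le C(l+1)$ and $[\one_Bn_0]\le C$.

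(a) We have $\ip Hn_0=E_m(B)$, and we compare the terms of \eqref{eq-split} at $h$ and at $0$ by means of \eqref{eq-step}. The first term changes by at most $\|H\|\,|h|^{1/2}[\one_Bn_0]\le C$. Since $\|H(\cdot+h)-H\|\le C$, the sum over $l<2m$ changes by at most $C\|\one_B(n_{2m}-n_0)\|\le C\sqrt m$. The remaining sum is bounded by $C\sum_{l\ge2m}2^{(m-l)/2}\sqrt{ml}\le C$.

(b) Write $g=\sum_{l<m}g_l$ with the $l$-balanced functions $g_l=\one_Bd_l/n_0$. By \eqref{eq-step}, $|\ip g{\one_Bn_0}_h|\le C\sum_l2^{-l/2}\sqrt{l+1}\le C$. For bounded $h$ it follows that
\[
|\ip gn_h|\le C+\|g\|\,\|\one_B(n_m-n_0)\|+C\sum_{l\ge m}2^{(m-l)/2}\sqrt{ml}\le Cm .
\]
Put $w=W/\max(W^2,a^2)$. Then $0\le wW\le1$, and $wW=1$ where $|W|\ge a$. So it suffices to bound $\int_0^Tw_tW_t\ip gn_{D_t}\dd t$ by $C_a$. In each term $\ip{g_l}{\one_Bd_{l'}}_{D_t}=\ip{\one_Bd_{l'}}{g_l}_{-D_t}$ arising from \eqref{eq-split}, apply Lemma~\ref{lem-average} to the factor of higher level. The resulting bounds $C_a2^{-(l\vee l')/2}\sqrt{(l+1)(l'+1)}$ are summable over $l,l'\ge0$.
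\end{proof}

\subsection*{Observation times above the delay}

\begin{proposition}\label{prop-above}
Let $T>\tau$. There is a Borel function $\Phi_T$ of the price path on $[0,T]$, with values in $(S\times(0,\infty))\cup\{\partial\}$, such that
\[
\Phi_T=(j,v)\quad P^T_{j,v}\text{-a.s.\ for every }(j,v).
\]
If $\tau>0$, it can be chosen such that also $\Phi_T=\partial$ $R^T$-a.s.
\end{proposition}

\begin{proof}
Fix $\kappa$ with $1/T<\kappa<1/\tau$. Then $\sup_m\{I_m([p,\infty))-\kappa m\log2\}=\infty$ for every $p$. Starting from $p_0=0$, we may therefore define $p_i$ as the smallest integer above $p_{i-1}$ for which $B_i=[p_{i-1},p_i)$ satisfies
\[
I_{m_i}(B_i)\ge\kappa m_i\log2+1\quad\text{for some }m_i\in\NN_0 .
\]
By minimality, $I_l(B_i)\le C(l+1)$ for all $l$ and $i$. If $(m_i)$ is bounded, then some $I_m$ is infinite and $\tau=0$. Thus for $\tau>0$ only the first of the following cases occurs.

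\medskip\noindent\emph{Case 1: $(m_i)$ is unbounded.}
Pass to a subsequence with $m_i\ge i^2$. For given $i$ write $m=m_i$, and let $H$ and $g$ be as in Lemma~\ref{lem-cross} with $B=B_i$. Consider
\[
X_i(j,v):=\sum_{t\le T}H\big(y_t+\theta^{j,v}_{t-}\big)
\]
on the grid of all $(j,v)$ with $\log v\in[-m,m]\cap(2^{-m}/m)\ZZ$. This grid has $O(m^22^m)$ points. Fix $1<\gamma<\kappa T$ and call a grid point \emph{accepted} if $X_i(j,v)\ge\gamma m\log2$. If the accepted points have exactly one cluster point in $S\times(0,\infty)$ as $i\to\infty$, let $\Phi_T$ be this point. Otherwise let $\Phi_T=\partial$. This defines a Borel function.

We work under $P^T_{j^*,v^*}$ and put $D=\theta^{j,v}-\theta^{j^*,v^*}$. The compensator of $X_i(j,v)$ is $\int_0^T\ip Hn_{D_t}\dd t$, and the compensated sum has variance $O(m)$. Take $j=j^*$ and the grid point with $\log v$ closest to $\log v^*$. By \eqref{eq-candidate}, $|D|\le\frac12|\log(v/v^*)|\le2^{-m}/m$ for large $i$. Since $E_m(B_i)\ge\kappa m\log2-C$, Lemma~\ref{lem-cross}(a) and Chebyshev's inequality show that this point is rejected with probability $O(1/m)$. By the Borel--Cantelli lemma, $(j^*,v^*)$ is a.s.\ a cluster point.

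Next, $\exp\big(X_i(j,v)-\int_0^T\ip gn_{D_t}\dd t\big)$ is a stochastic exponential and has mean at most one. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq-union}
X_i(j,v)\le m\log2+3\log m+\int_0^T\ip gn_{D_t}\dd t
\end{equation}
for all large $i$ and all grid points. Fix such a path, a pair $(j,v)\ne(j^*,v^*)$ and $\varepsilon>0$. By Lemma~\ref{lem-motion} there is $a>0$ with $\Leb\{|W|<2a\}\le\varepsilon$. Hence $\Leb\{|W|<a\}\le\varepsilon$ on a whole neighborhood of $(j,v)$. On this neighborhood Lemma~\ref{lem-cross}(b) bounds the right-hand side of \eqref{eq-union} by $(\log2+C\varepsilon)m+o(m)$, with $C$ independent of $\varepsilon$. As $\gamma>1$, the pair $(j,v)$ is not a cluster point.

Under $R^T$, \eqref{eq-union} holds with $\ip g\rho_{\theta_t^{j,v}}$ in place of $\ip gn_{D_t}$. By \eqref{eq-primitive} this quantity is uniformly bounded, so eventually no point is accepted.

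\medskip\noindent\emph{Case 2: $m_i\le m$ for all $i$.}
Constants may now depend on $m$. The block $B=[0,p_i)$ satisfies $I_m(B)\ge i$ and $I_l(B)\le C(l+1)i$ for all $l$. Set
\[
f_i:=\one_B\big(n_m(\cdot+2^{-m})-n_m\big),\qquad\psi_i(h):=i^{-1}\big(\ip{f_i}n_h-\ip{f_i}n_0\big).
\]
Each value of $|n_m-n_0|$ and of $|n_0(\cdot+1)-n_0|$ is bounded by the sum of $2^{m+1}$ neighboring absolute increments of $n_m$. Together with \eqref{eq-entropyL2} this gives $\|f_i\|^2+1\asymp I_m(B)\asymp i$. Thus $\psi_i(0)=0$, while $\psi_i(-2^{-m})=\|f_i\|^2/i$ is bounded away from zero for large $i$. By \eqref{eq-split} and \eqref{eq-step}, for bounded $h,h'$ with $|h-h'|\le2^{-m}$,
\[
|\psi_i(h)-\psi_i(h')|\le\frac Ci+C\sum_{l\ge0}\sqrt{l+1}\,\min\big(|h-h'|^{1/2},2^{-l/2}\big).
\]
By the Arzelà--Ascoli argument, $\psi_i$ converges locally uniformly along a subsequence to a continuous, non-constant function $\psi$. We may assume that $\sum1/i<\infty$ along this subsequence.

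Let $s<t$ in $[0,T]$ and $x\in\RR$ be rational. Under $P^T_{j,v}$ the statistic
\[
\frac1i\Big(\sum_{s<r\le t}f_i(y_r+x)-(t-s)\ip{f_i}n_0\Big)
\]
differs from $\int_s^t\psi_i(x-\theta^{j,v}_r)\dd r$ by a centered variable of variance $O(1/i)$. Along the subsequence it therefore converges a.s.\ to $\int_s^t\psi(x-\theta_r^{j,v})\dd r$. Call $(j,v)$ \emph{compatible} with a path if these countably many limit relations hold.

If two pairs are compatible with the same path, then by right-continuity their difference $D_t$ is a period of $\psi$ (possibly zero) for all $t<T$. The periods form a countable set, so $W=0$ almost everywhere. By Lemma~\ref{lem-motion} the two pairs agree. Let $\Phi_T$ be the compatible pair if there is one, and $\partial$ otherwise. Compatibility is a Borel relation, so $\Phi_T$ is Borel by the Lusin--Souslin theorem.
\end{proof}

\subsection*{Observation times below the delay}

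Now let $0<T<\tau$. Then there is $\gamma\in(0,1)$ with
\begin{equation}\label{eq-subcritical}
TI_m\le\gamma m\log2+C,\qquad m\in\NN_0 .
\end{equation}
We fix $j$ and drop $j$ and $T$ from the notation. Let $\mu$ be the normalized Lebesgue measure on a compact subset of $(0,\infty)$ of positive measure, and let $\sigma$ be as in \eqref{eq-sigma}. Before $\sigma$, and for $v$ in this compact set, $\theta^v$ and its total variation are bounded, and Lemma~\ref{lem-motion} holds with deterministic constants.

For a finite block $B$ and $m\in\NN_0\cup\{\infty\}$, with $n_\infty=n$, put $f_m=\one_B(n_m/n_0-1)$ and
\[
Z_m(v):=\exp\Big(-\int_0^\sigma\ip{f_m}\rho_{\theta^v_t}\dd t\Big)\prod_{t\le\sigma}\big(1+f_m(y_t+\theta^v_{t-})\big).
\]
We write $f=f_\infty$ and $Z=Z_\infty$. By (G), $\tilde P^B_v:=Z(v)\cdot R$ is a probability measure, and under it $G$ has intensity $\rho(y)(1+f(y+\theta^v_{t-}))$ up to $\sigma$.

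\begin{lemma}\label{lem-chaos}
The variables $\bar Z^B:=\int Z(v)\,\mu(\mathrm{d}v)$, indexed by the finite blocks, are uniformly integrable under $R$, and
\[
\lim_{p\to\infty}\,\sup_{q>p}\ \EE_R\big|\bar Z^{[p,q)}-1\big|=0 .
\]
\end{lemma}

\begin{proof}
No constant in this proof depends on $B$ or $v$. Fix $\gamma<\gamma'<1$, and for $M\ge1$ let
\[
\Omega_v:=\big\{Z_m(v)\le M2^{\gamma'm}\text{ for all }m\in\NN_0\big\}.
\]

We first show that $\Omega_v$ is likely under $\tilde P_v^B$. For $0<\varepsilon<1$, the variable $Z_m(v)^\varepsilon$ is the product of a stochastic exponential of $\tilde P^B_v$-mean one and the exponential of
\[
\int_0^\sigma\!\!\int\rho(u-\theta^v_t)\Big((1+f)\big((1+f_m)^\varepsilon-1\big)-\varepsilon f_m\Big)(u)\dd u\dd t .
\]
The large bracket equals $\varepsilon\big((1+f)\log(1+f_m)-f_m\big)+O(\varepsilon^2f_m^2)$, and $\|f_m\|^2\le Cm$. By \eqref{eq-rho}, replacing $\rho(u-\theta_t^v)$ by $n_0(u)$ in the main term costs $O(\varepsilon\sqrt m)$. So the exponent is at most $\varepsilon TE_m(B)+C\varepsilon\sqrt m+C\varepsilon^2m$. For a small fixed $\varepsilon$, Markov's inequality, \eqref{eq-subcritical} and summation over $m$ give
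\begin{equation}\label{eq-good}
\tilde P_v^B(\Omega_v^c)\le CM^{-\varepsilon}.
\end{equation}

We turn to second moments. Let $r=|v-v'|>0$ and $m\in\NN_0$. Put
\[
g:=\frac{1+f}{1+f_m}-1=\sum_{l\ge m}g_l,\qquad g_l:=\one_B\frac{d_l}{n_m},
\]
and note that $g-f+f_m=-gf_m$. Hence $Z(v)Z(v')/Z_m(v)$ is the product of a stochastic exponential of $R$-mean one and $e^{\Xi_m}$, where
\[
\Xi_m=\int_0^\sigma\!\!\int\rho(y)\,g(y+\theta^v_t)f(y+\theta^{v'}_t)\dd y\dd t-\int_0^\sigma\ip{gf_m}\rho_{\theta_t^v}\dd t .
\]
For $l\ge m$ both $g_l$ and $g_lf_m$ are $l$-balanced, so \eqref{eq-primitive} applies to the second term. In the first term expand $g$ and $f=\sum_{l'}\one_Bd_{l'}/n_0$. If $l\ge l'$, substitute $u=y+\theta_t^{v'}$ and apply Lemma~\ref{lem-average} on $[0,\sigma)$ to $g_l$, with $D=\theta^v-\theta^{v'}$ and
\[
w_t(u)=\rho(u-\theta_t^{v'})/W_t .
\]
By Lemma~\ref{lem-motion} this weight is admissible with constant $C/r$, and $\sum|\Delta D_t|^{1/2}\le C\sqrt r$. If $l<l'$, exchange the roles of the two factors. With $x_{l,l'}=2^{-(l\vee l')}/r$ we obtain
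\begin{equation}\label{eq-Xi}
|\Xi_m|\le C\sum_{l\ge m}\|\one_Bd_l\|\Big(2^{-l}+\sum_{l'\ge0}\big(x_{l,l'}+\sqrt{x_{l,l'}}\big)\|\one_Bd_{l'}\|\Big).
\end{equation}
Recall that $\|\one_Bd_l\|^2\le\|\one_{\RR_+}d_l\|^2\le C(l+1)$.

We use \eqref{eq-Xi} twice. First fix $1<s<1/\gamma'$, and for $r<1$ choose $m=\lceil s\log_2(1/r)\rceil$. Then $|\Xi_m|\le C+Cm^2(2^{-m}/r)^{1/2}\le C$, and so
\[
\EE_R\big[Z(v)\one_{\Omega_v}Z(v')\big]\le M2^{\gamma'm}\,\EE_R\big[Z(v)Z(v')/Z_m(v)\big]\le CMr^{-s\gamma'} .
\]
This bound is $\mu\otimes\mu$-integrable. Second, choose $m=0$, so that $Z_0=1$. Dominated convergence in \eqref{eq-Xi} gives
\[
\EE_R[Z(v)Z(v')]\le\exp\big(\varepsilon_p(1+1/r)\big)\qquad\text{for }B=[p,q),
\]
where $\varepsilon_p\to0$ as $p\to\infty$.

Let $X^B=\int Z(v)\one_{\Omega_v}\,\mu(\mathrm{d}v)$. The two bounds show that $\EE_R[(X^B)^2]\le CM$, and by dominated convergence
\[
\limsup_{p\to\infty}\ \sup_{q>p}\ \EE_R\big[(X^{[p,q)})^2\big]\le1 .
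\]
Moreover $\EE_R[\bar Z^B]=1$, and $\EE_R|\bar Z^B-X^B|\le CM^{-\varepsilon}$ by \eqref{eq-good}. As $M$ is arbitrary, uniform integrability follows. The upper limit in the second claim is at most $CM^{-\varepsilon}+(2CM^{-\varepsilon})^{1/2}$, and hence zero.
\end{proof}

\begin{proposition}\label{prop-below}
Let $0<T<\tau$ and $j\in S$, and let $\mu$ be any absolutely continuous probability measure on $(0,\infty)$. Then $\bar P:=\int P^T_{j,v}\,\mu(\mathrm{d}v)$ is equivalent to $R^T$.
\end{proposition}

\begin{proof}
It suffices to show, for each Borel set $\Gamma$ of paths, that $P_v(\Gamma)=0$ for almost all $v$ if $R(\Gamma)=0$, and $P_v(\Gamma)>0$ for almost all $v$ otherwise. By inner regularity we may therefore assume that $\mu$ is as in Lemma~\ref{lem-chaos}.

Let $n^{(q)}$ equal $n$ on $(-\infty,q)$ and $n_0$ on $[q,\infty)$. Define $P_v^{(q)}$ and $\bar P^{(q)}$ like $P_v$ and $\bar P$, with $n^{(q)}$ as the intensity of the noise. We can couple the two noises so that they share all jumps of size above $e^{-q}$. Their difference then has expected total variation $O(e^{-q})$. Solving the linear equation \eqref{eq-model} for $V$, we see that the total variation of the difference of the two price paths tends to zero in probability. Thus $\bar P^{(q)}\to\bar P$ weakly, and $\sum_{t\le T}|\Delta G_t|$ is tight under $(\bar P^{(q)})_q$.

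We claim that for fixed $p$ and $v$ the sequences $(P_v^{(q)})_{q>p}$ and $(\tilde P_v^{[p,q)})_{q>p}$ are mutually contiguous on $\cF_\sigma$. In the variable $u=y+\theta^v_{t-}$, the ratio of their intensities is
\[
\frac{n_0(u)}{\rho(u-\theta^v_{t-})}\quad\text{for }u\ge p,\qquad\qquad\frac{n(u)}{\rho(u-\theta^v_{t-})}\quad\text{for }u<p .
\]
For $u\ge p$ the intensities are bounded, and by \eqref{eq-rho} the logarithm of the ratio is bounded in $L^2\cap L^\infty$. For $u<p$ both intensities are dominated by the integrable function $C(n+\rho)$, and the logarithm of the ratio is bounded in modulus by $|\log(n/\rho)|+C$. None of these bounds depends on $q$. So by (G) the two laws are equivalent on $\cF_\sigma$. Under either of them, the part $u\ge p$ of the log-likelihood ratio is bounded in $L^2$ and the part $u<p$ is tight. This proves the claim.

Contiguity passes to the $\mu$-mixtures, by taking almost everywhere convergent subsequences and using dominated convergence. Let $\Gamma_q\in\cF_\sigma$. If $R(\Gamma_q)\to0$, the uniform integrability in Lemma~\ref{lem-chaos} gives $\EE_R[\bar Z^{[0,q)};\Gamma_q]\to0$, and hence $\bar P^{(q)}(\Gamma_q)\to0$. Conversely, if $\bar P^{(q)}(\Gamma_q)\to0$, then $\EE_R[\bar Z^{[p,q)};\Gamma_q]\to0$ for every $p$, and the second part of the lemma gives $R(\Gamma_q)\to0$. For general Borel sets $\Gamma_q$, intersect with $\{\sum_{t\le T}|\Delta G_t|<K\}$ and let $K\to\infty$. Thus $(\bar P^{(q)})_q$ and $R$ are mutually contiguous.

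Finally we pass to the weak limit. If $\bar P(\Gamma)=0$, then $\bar P^{(q)}(\Gamma')\to0$ for each compact $\Gamma'\subset\Gamma$. Hence $R(\Gamma')=0$, and so $R(\Gamma)=0$. If $R(\Gamma)=0$, choose open sets $O_i\supset\Gamma$ with $R(O_i)\to0$, and then $q_i\uparrow\infty$ with $\bar P^{(q_i)}(O_i)\ge\bar P(\Gamma)/2$. Contiguity forces $\bar P(\Gamma)=0$.
\end{proof}

\begin{remark}
No switching is involved in Propositions~\ref{prop-above} and~\ref{prop-below}. They show that $\tau$ is also the critical observation time for recovering the initial volatility of a classical COGARCH process with $\lambda>0$ and noise as in (A1).
\end{remark}

\section{Observing the price in a Markovian environment}\label{S-switch}

\subsection*{The delay after a shock}

Let $\cG_t$ be the completed $\sigma$-field generated by $(G_s)_{s\le t}$. Let
\[
A_t:=t-\max\{T_i:T_i\le t\}
\]
be the age of the current regime.

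\begin{theorem}\label{thm-main}
Assume (A1) and (A2). Suppose that $V_0$ has a density, and that $e^{-\Delta\xi}(v+\Delta\eta)$ has a density under $F^{jj'}$ for all $v>0$ and all $j\ne j'$ with $q_{jj'}>0$. Then for every $t>0$:
\begin{enumerate}
\item[(a)] The event $\{A_t>\tau\}$ belongs to $\cG_t$, and on it $(V_t,J_t)$ coincides with a $\cG_t$-measurable random variable.
\item[(b)] Almost surely on $\{A_t<\tau\}$, we have $\PP(J_t=j\mid\cG_t)>0$ for all $j\in S$, and the conditional law of $V_t$ given $\cG_t$ is not a point mass.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with an observation for $\tau>0$. Let $\cH_i$ be generated by $T_i$, by $J$ on $[0,T_i]$, and by $(V,G)$ on $[0,T_i)$. Given $\cH_i$ and the whole chain $J$, the variable $V_{T_i}$ has a density. Likewise, $V_s$ has a density given $J$ for each fixed $s$, since it is an increasing affine function of $V_0$ with conditionally independent coefficients.

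Now condition on $J$, and consider an interval of length $T$ which the switches cut into pieces all shorter than $\tau$. By Proposition~\ref{prop-below}, the conditional law of the increments of $G$ on each piece, given those on the earlier pieces, is equivalent to the reference law on that piece. As $R^T$ has independent increments, Fubini's theorem yields:
\begin{equation}\label{eq-pieces}
\text{the increments of $G$ on the interval have a law equivalent to $R^T$.}
\end{equation}
If the interval starts at $T_i$, this also holds given $\cH_i$ and $J$.

(a) We may assume $t>\tau$, so that $A_t\notin\{0,\tau\}$ a.s. For $\tau<T<t$, apply $\Phi_T$ to the increments of $G$ on $[t-T,t]$. On $\{A_t>T\}$ the result is a.s.\ $(J_t,V_{t-T})$, and \eqref{eq-candidate} then gives $V_t$. Let $T$ decrease to $\tau$ along a sequence. On $\{A_t>\tau\}$ this procedure eventually returns $(V_t,J_t)$. For $\tau=0$ this finishes the proof, and no assumption on $V_0$ or the shocks has been used.

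Let $\tau>0$. On $\{0<A_t<\tau\}$ the switches cut $[t-T,t]$ into pieces shorter than $\tau$ as soon as $T<\tau+A_t$. By \eqref{eq-pieces} and Proposition~\ref{prop-above}, the procedure then eventually returns $\partial$. Hence $\{A_t>\tau\}\in\cG_t$.

(b) Up to a null set, $\{A_t<\tau\}$ is the union of the events $\Theta_i=\{t-\tau<T_i<t\}$, $i\ge0$. For a Borel set $\Gamma$ of paths on $[0,t]$, let $\Gamma_i$ be the set of those increments on $[T_i,t]$ which complete $(G_s)_{s\le T_i}$ to a path in $\Gamma$. By \eqref{eq-pieces}, a.s.\ on $\Theta_i$,
\begin{equation}\label{eq-section}
\PP(G\in\Gamma\mid\cH_i,J)>0\quad\Longleftrightarrow\quad R^{t-T_i}(\Gamma_i)>0 .
\end{equation}
The right-hand condition is $\cH_i$-measurable, and $\PP(J_t=j\mid\cH_i)>0$ on $\Theta_i$ by irreducibility. Therefore $\PP(G\in\Gamma,J_t=j)=0$ implies $\PP(\{G\in\Gamma\}\cap\Theta_i)=0$ for all $i$. The first claim follows by choosing $\Gamma$ as the set where $\PP(J_t=j\mid\cG_t)$ vanishes.

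Now let $\Gamma$ be the set where the conditional law of $V_t$ is a point mass, so that $V_t$ is a function of the price path on $\{G\in\Gamma\}$. Condition on $\cH_i$ and $J$, on the event $\Theta_i\cap\{T_{i+1}>t\}$. As \eqref{eq-candidate} is strictly increasing in $v$, the variable $V_{T_i}$ is a function of the increments on $\Gamma_i$. Restrict the law of $V_{T_i}$ to each of two disjoint sets of positive probability. By Proposition~\ref{prop-below}, this function lies in both sets $R^{t-T_i}$-a.s.\ on $\Gamma_i$. Thus $R^{t-T_i}(\Gamma_i)=0$, and \eqref{eq-section} finishes the proof.
\end{proof}

\begin{remark}
The boundary case $A_t=\tau$ has probability zero unless $t=\tau$. Under the assumption on the shocks, every stationary version of $V$ has a density, because $V_t$ has one on $\{T_1\le t\}$. If $J$ is stationary and $t>\tau$, the probability that the price determines the current regime is
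\[
\PP(A_t>\tau)=\sum_{j\in S}\pi_je^{q_{jj}\tau}.
\]
Note that $\tau$ involves neither the COGARCH parameters, nor the switching rates, nor the laws of the shocks.
\end{remark}

\subsection*{Possible values of the delay}

\begin{proposition}\label{prop-examples}
The noise \eqref{eq-example} has the delay \eqref{eq-exampletau}. Every value in $[0,\infty]$ is the delay of a noise satisfying (A1).
\end{proposition}

\begin{proof}
For \eqref{eq-example} we have $n(u)=2\alpha(1+c\sin e^u)+O(e^{-u})$ and $n'(u)=O(e^u)$ on $\RR_+$. Put $u_m=m\log2$. Then $n_m(u)=n(u)+O(e^{u-u_m})$ for $u\le u_m$. Partial integration gives $n_m(u)=2\alpha+O(e^{u_m-u})$ for $u\ge u_m$, also for $m=0$. Hence
\[
I_m=2\alpha\int_0^{u_m}\chi(e^u)\dd u+O(1),\qquad\chi(s):=(1+c\sin s)\log(1+c\sin s)-c\sin s .
\]
The function $\chi$ is periodic. If $\bar\chi>0$ denotes its mean, another partial integration gives $I_m=2\alpha\bar\chi u_m+O(1)$. This is \eqref{eq-exampletau}, and varying $\alpha$ yields all values in $(0,\infty)$.

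For $k(x)=e^{-x}(2+\sin\log x)$ we have $I_0=\infty$, so $\tau=0$. If $k$ has finite variation on $(0,1]$, as for the variance gamma process, the oscillations of $n$ over the intervals $[i,i+2]$, $i\in\NN_0$, are summable. Then $I_\infty<\infty$ and $\tau=\infty$.
\end{proof}

\subsection*{A special case with discrete shocks}

We finally consider shocks with countably many values. This includes the concatenated model, in which all shocks vanish. The growth rate of $I_m$ is now irrelevant.

\begin{theorem}\label{thm-discrete}
Assume (A1) and (A2), and let $t>0$.
\begin{enumerate}
\item[(a)] If $I_\infty=\infty$, and if the law of $V_0$ and all $F^{jj'}$ are concentrated on countable sets, then $(V_t,J_t)$ is $\cG_t$-measurable.
\item[(b)] If $I_\infty<\infty$, then $\PP(J_t=j\mid\cG_t)>0$ a.s.\ for all $j\in S$, whatever the laws of $V_0$ and of the shocks.
\end{enumerate}
\end{theorem}

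\begin{proof}
(a) The case $\tau=0$ was settled in the proof of Theorem~\ref{thm-main}(a). So let $\tau>0$, and hence $I_l\le C(l+1)$. Put
\[
g^{(m)}=\one_{[0,m)}\Big(\frac{n_m}{n_0}-1\Big),\qquad c_m=\ip{g^{(m)}}n_0\asymp\|g^{(m)}\|^2 .
\]
Since $I_\infty=\infty$, we have $c_m\to\infty$. We pass to a subsequence with $\sum1/c_m<\infty$.

Given $V_{T_i-}$ (or given nothing, if $i=0$), only countably many pairs $(j,v)$ are possible values of $(J_{T_i},V_{T_i})$. For each of them start the candidate \eqref{eq-candidate} at time $T_i$, and call it $\theta^\circ$. Let $D=\theta^\circ-\frac12\log V$, with drift $W$. For rational $s'>s>T_i$, the statistic
\[
\frac1{c_m}\sum_{s<r\le s'}g^{(m)}\big(y_r+\theta^\circ_{r-}\big)
\]
differs from $c_m^{-1}\int_s^{s'}\ip{g^{(m)}}n_{D_r}\dd r$ by a term with second moment $O(1/c_m)$. Almost surely it therefore tends to $s'-s$ if $D=0$ on $[s,s']$. By Lemma~\ref{lem-cross}(b) it tends to $0$ if $[s,s']$ contains no switch and $\inf_{[s,s']}|W|>0$. By Lemma~\ref{lem-motion} and the right-continuity of $W$, intervals of the second kind lie within any stretch of time on which the candidate has the wrong regime or the wrong volatility.

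Consider the infimum of all $s'$ for which, for some $s$, the statistic does not tend to $s'-s$. It equals $T_{i+1}$ for the true pair and $T_i$ for every other pair. By induction on $i$, the price on $[0,t]$ determines $(V,J)$ on $[0,t)$. Almost surely there is no jump at $t$, and (a) follows.

(b) Now $n-n_0\in L^2(\RR_+)$. By \eqref{eq-rho} and (G), $P^T_{j,v}$ and $R^T$ are equivalent on $\cF_\sigma$ for all $j$, $v$ and $T$. Letting $K\to\infty$ shows that they are equivalent. As in \eqref{eq-pieces}, the law of the price on $[0,t]$ given $J$ is then equivalent to $R^t$. Since $\PP(J_t=j)>0$, the claim follows.
\end{proof}

\begin{remark}
The effect of the shocks can be total. Replace $\sin(1/|x|)$ by $\sin(e^{1/|x|})$ in \eqref{eq-example}. Partial integration gives $n_0(u)=2\alpha+O(e^{-u})$, and the same estimate for $n_m(u)$ if $u\ge\log m+2$. Hence $I_m=O(\log m)$ and $\tau=\infty$, whereas $I_\infty=\infty$. For this noise the regime is always known in the setting of Theorem~\ref{thm-discrete}(a), and never known in the setting of Theorem~\ref{thm-main}, however small the shocks are.
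\end{remark}

\section{Discussion and outlook}\label{S-end}

Under (A1) and (A2), the sequence $(I_m)$ decides whether the MSCOGARCH regime is hidden. For a discrete initial volatility and discrete shocks it only matters whether the sequence is bounded. When they have densities, its linear growth rate is inversely proportional to a deterministic delay. A finite delay requires an oscillating Lévy density. In particular, with symmetric variance gamma noise the regime stays hidden even under continuous observation.

The Markov switching Barndorff-Nielsen--Shephard model of \cite{Behme} behaves differently. There the continuous quadratic variation of the price shows $V$. For driftless subordinators $\dot V_t=-\lambda(J_t)V_t$ almost everywhere, so regimes with distinct rates of mean reversion are seen at once.

Several questions remain. We have not treated the critical observation time $T=\tau$, where we expect lower order terms of $I_m$ to matter. Our results concern the current regime. We do not know how much later prices disclose about a past sojourn shorter than $\tau$. Our proofs also use both bounds in (A1). Finally, shocks with a singular continuous law lie between Theorems~\ref{thm-main} and~\ref{thm-discrete}. The counting argument in Proposition~\ref{prop-above} suggests that the delay then involves the dimension of that law, but we have not proved this.

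\begin{thebibliography}{99}

\bibitem{AB} G.~Alsmeyer and A.~Behme. Tail behavior of Markov-modulated generalized Ornstein-Uhlenbeck processes. arXiv:2601.09314, 2026.

\bibitem{BM} J.~Barral and B.~B.~Mandelbrot. Multifractal products of cylindrical pulses. \emph{Probab. Theory Related Fields} 124:409--430, 2002.

\bibitem{Behme} A.~Behme. Volatility modeling in a Markovian environment: Two Ornstein-Uhlenbeck-related approaches. arXiv:2407.05866, 2024.

\bibitem{Ber} N.~Berestycki. An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.} 22, paper no.~27, 2017.

\bibitem{BY} J.~Bertoin and M.~Yor. Retrieving information from subordination. arXiv:1005.3187, 2010.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. 2nd edition, Springer, 2003.

\bibitem{Kahane} J.-P.~Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Québec} 9:105--150, 1985.

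\bibitem{KLM} C.~Klüppelberg, A.~Lindner and R.~Maller. A continuous-time GARCH process driven by a Lévy process: stationarity and second-order behaviour. \emph{J. Appl. Probab.} 41:601--622, 2004.

\bibitem{KLS} V.~Krishnamurthy, E.~Leoff and J.~Sass. Filterbased stochastic volatility in continuous-time hidden Markov models. arXiv:1602.05323, 2016.

\bibitem{LM} D.~Lépingle and J.~Mémin. Sur l'intégrabilité uniforme des martingales exponentielles. \emph{Z. Wahrsch. Verw. Gebiete} 42:175--203, 1978.

\bibitem{LiLiu} Y.~Li and F.~Liu. Continuous-time Markov-switching GARCH process with robust and efficient state path and volatility estimation. arXiv:1906.07313, 2019.

\bibitem{QRV} J.~Quastel, A.~Ramírez and B.~Virág. KPZ fluctuations in the planar stochastic heat equation. arXiv:2210.13607, 2022.

\bibitem{RYZ} M.-K.~von Renesse, M.~Yor and L.~Zambotti. Quasi-invariance properties of a class of subordinators. \emph{Stochastic Process. Appl.} 118:2038--2057, 2008.

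\bibitem{Shamov} A.~Shamov. On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270:3224--3261, 2016.

\bibitem{Shannon} C.~E.~Shannon. A mathematical theory of communication. \emph{Bell System Tech. J.} 27:379--423 and 623--656, 1948.

\bibitem{TVY} N.~Tsilevich, A.~Vershik and M.~Yor. An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.} 185:274--296, 2001.

\end{thebibliography}
\end{document}
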